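\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bull}{\hfill\vrule height 1.8ex width 1.0ex depth 0ex\par\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\begin{center}
{\bf\Large Sparse Portfolio Guarantees via\\ \vspace{0.1in} Convex Norm Regularization}\\
\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
In this paper, we ask whether nonconvex sparsity is needed to control overfitting in the Markowitz model. We prove that every covariance matrix admits a \emph{norm} with the following property. The norm regularized portfolio, estimated from $T$ Gaussian returns on $n$ stocks, performs out of sample as well as the best $K$-stock portfolio chosen with knowledge of the true mean, up to a term of order $K\log(en/K)/T$. This holds for all $K$ at once, with the optimal leading constant and with no condition on the correlations. The $\ell_2$--$\ell_p$ model, in contrast, can lose $T^{-(1-p/2)}$ for every choice of its parameters. We also show that any strategy based on relative returns has a convex counterpart whose loss, for every mean vector, is at most the strategy's final loss plus its average past loss. An extension treats minimum-variance portfolios with an estimated covariance matrix. In statistical terms, every design matrix admits a convex penalty for which least squares attains the prediction rate of best subset selection. The penalty is found by pricing candidate portfolios so that each has a fair chance of winning on pure noise.

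\section{Introduction}

The mean-variance model of Markowitz \cite{Mar} treats the mean and covariance of returns as given. In practice they are estimated, and the optimizer follows the estimation errors as readily as the signal. The resulting overfitting is severe enough that optimized portfolios often lose to the $1/N$ rule out of sample \cite{DGU}.

The usual remedies are convex. One may prohibit short sales \cite{JM}, penalize the $\ell_1$-norm \cite{Bro}, or confine the portfolio to the ball of a general norm \cite{DGNU}. With $T$ observations on $n$ stocks, a cap on leverage keeps the loss from estimation within order $\sqrt{\log n/T}$, whatever the correlations \cite{FZY}.

A second family of remedies asks for few holdings, either through cardinality constrained portfolio selection (CCPS, see \cite{BC}) or through a concave penalty. Chen, Li, Tolman, Wang and Ye \cite{Chen} studied the $\ell_p$ penalty with $0<p<1$, alone and combined with the $\ell_1$- and $\ell_2$-norms. Their experiments led them to a notable conclusion: sparsity acts on overfitting only indirectly, while the norm constraints act on it directly. They did not prove this, and the statistical value of sparsity in finance is still under study \cite{AL}.

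Existing theory appears to point the other way. With a known covariance matrix, the Markowitz model is a least squares problem with a fixed design. For every design, best subset selection has error of order $K\log n/T$ on $K$-sparse targets \cite{BM}, and an $\ell_p$ constraint gives order $(\log n/T)^{1-p/2}$ \cite{RWY11}. Convex penalties are known to reach the first rate under conditions on the design, such as restricted eigenvalue conditions \cite{SC,BLT}. Without them the Lasso can be held to $T^{-1/2}$ \cite{DHL,Bel}, and so can the convex members of a broad class of coordinate-separable penalties \cite{ZWJ}. Related lower bounds hold for the Lasso after a change of basis \cite{KKMR}. Stock returns are strongly correlated, so these results suggest that nonconvexity has a benefit of its own.

The main objective of this paper is to show that the obstacle is the choice of norm rather than convexity. Our contributions include (i) for every covariance matrix, one norm whose regularized portfolio tracks the entire CCPS frontier out of sample, with the minimax rate and leading constant; (ii) a lower bound showing that the $\ell_2$--$\ell_p$ model is polynomially slower; (iii) a fast rate for minimum-variance portfolios when the covariance matrix is unknown; (iv) a conversion of general strategies into convex penalties that preserves every rate $T^{-\alpha}$ with $\alpha<1$, and loses a necessary logarithm at $\alpha=1$. To our knowledge, (i) is the first result giving the rate of best subset selection to least squares with a convex penalty on every design. It is an existence theorem, and we do not claim that the norm can be evaluated efficiently in general.

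The closest guarantees belong to aggregation methods. Exponential weighting \cite{LB,DT,RT} satisfies oracle inequalities of the same form but is not least squares with a convex penalty. $Q$-aggregation \cite{DRZ} solves a convex program, but it does so after subtracting part of the quadratic loss. Optimal convex regularizers are studied under other criteria in \cite{TGV}, and a gap between convex and Bayes estimators is proved in \cite{CM}. Our proofs borrow four known ideas: bounding the error by the distance from the noise to a subdifferential \cite{OH}, partitions and transport maps with prescribed masses \cite{AHA,McC}, fixed-point arguments for equilibrium prices \cite{Gale}, and the chain rule for relative entropy in sequential prediction \cite{YB}. What is new is their use to design the penalty.

The rest of the paper proceeds as follows. Section 2 fixes the models. Section 3 states the theory and gives its financial interpretation with a toy example. Section 4 discusses regression and the limits of the results. The proofs are collected in Appendix I, and Appendix II computes the penalty for a finite list of candidate portfolios.

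\section{The Related Models}

Consider $n\ge2$ stocks with independent returns $r_1,\dots,r_T\sim N(m,Q)$, where $Q\succ0$. For a risk tolerance $\phi>0$ put $c=\phi m$. The out-of-sample objective of a portfolio $x$ is
\[
f_c(x)=\tfrac12x^\top Qx-c^\top x .
\]
Except in Theorem \ref{thm:cov}, the matrix $Q$ is known and $c$ is estimated by
\[
\hat c=\frac{\phi}{T}\sum_{t=1}^Tr_t=c+\xi,\qquad \xi\sim N(0,\sigma^2Q),\qquad \sigma=\frac{\phi}{\sqrt T}.
\]
Let $X\subset\R^n$ be a nonempty closed convex set of admissible portfolios. With $e$ the vector of ones, the usual choices are the budget hyperplane $\{e^\top x=1\}$, its intersection with a leverage cap $\|x\|_1\le\delta$, and the no-shorting set $\Delta=\{x\ge0:e^\top x=1\}$. The regularized Markowitz model is
\begin{equation}\label{model}
\begin{array}{rl}
\min & \frac12x^\top Qx-\hat c^\top x+\psi(x)\\[0.1cm]
\mbox{s.t.} & x\in X,
\end{array}
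\end{equation}
and $\hat x$ denotes its solution. The $\ell_2$--$\ell_p$ penalty of \cite{Chen} is
\begin{equation}\label{lp}
\psi(x)=\lambda\|x\|_p^p+\mu\|x\|_2^2,\qquad \lambda,\mu\ge0 .
\end{equation}
Our benchmark is the CCPS frontier of an investor who knows the true mean,
\[
F_K(c)=\min\{f_c(x):x\in X,\ \|x\|_0\le K\},\qquad 1\le K\le n,
\]
with $F_K(c)=+\infty$ if there is no such $x$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and
\[
\Gamma_K=K\Big(\sqrt2+\sqrt{\log(2en/K)}\Big)^2 .
\]
Inside logarithms, $e$ is Euler's number.

\section{Norm Regularized Portfolio Theory}

\subsection{Bounds on the Out-of-Sample Objective}

Our main result compares a single convex model with all cardinality constraints at once.

\begin{theorem}\label{thm:main}
For every $Q\succ0$ there is a norm $\|\cdot\|_\star$ on $\R^n$, depending only on $Q$, with the following property. For all $\sigma$, $c$, $X$ and $K$, the solution of \eqref{model} with $\psi=\sigma\|\cdot\|_\star$ satisfies
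\begin{description}
\item{\rm(i)} $\E f_c(\hat x)\le F_K(c)+\sigma^2\Gamma_K$;
\item{\rm(ii)} for every $u>0$, $f_c(\hat x)\le F_K(c)+\sigma^2(\sqrt{\Gamma_K}+\sqrt u)^2$ with probability at least $1-\exp(-u)$.
\end{description}
\end{theorem}

The theorem does not assume that the true optimum is sparse, and the remainder does not depend on $Q$ or on the size of the positions. When $K/n\to0$ the remainder is $(1+o(1))\sigma^2K\log(n/K)$. No method can improve this, even in the constant. Indeed, for $Q=I$, $X=\R^n$ and $K$-sparse $c$, the excess objective is $\frac12|\hat x-c|^2$, whose minimax value is $(1+o(1))\sigma^2K\log(n/K)$ as $K\to\infty$ and $K/n\to0$ \cite{DJHS}.

The same portfolio also attains the value that the $\ell_p$ model would have under the true mean, for all $p$ simultaneously.

\begin{corollary}\label{cor:lp}
Let $X=\Delta$, let $Q_{ii}\le1$ for all $i$, and suppose $\tau=\sigma\sqrt{\log(2en)}\le1$. For every $p\in(0,1]$, the portfolio of Theorem \ref{thm:main} satisfies
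\[
\E f_c(\hat x)\le\min_{x\in\Delta}\big\{f_c(x)+9\,\tau^{2-p}\|x\|_p^p\big\}.
\]
\end{corollary}

The reverse comparison fails, even if the nonconvex model is solved to global optimality.

\begin{theorem}\label{thm:lp}
Fix $p\in(0,1)$ and let $X=\Delta$. There is $a_p>0$ such that the following holds for all small enough $\sigma$. There are a matrix $Q$ with $Q_{ii}\le1$ and $n=2+\lceil\sigma^{-p}\rceil$, and two vectors $c$ whose optimal portfolios hold two stocks, such that for all $\lambda,\mu\ge0$ any global minimizer of \eqref{model} with the penalty \eqref{lp} satisfies
\[
\E f_c(\hat x)\ge F_2(c)+a_p\,\sigma^{2-p}
\]
for at least one of the two vectors.
\end{theorem}

In this market the model with $p=1/2$ loses at least order $T^{-3/4}$, while the convex model of Theorem \ref{thm:main} loses $O(\log T/T)$.

Next we consider the minimum-variance problem, where all estimation error comes from the covariance matrix. Let $R$ have $T$ independent $N(0,Q)$ rows and put $\hat Q=R^\top R/T$. The centered sample covariance of $T+1$ returns has this form. Let $W$ be obtained from $R$ by subtracting its first column from every column, and define the excess variance
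\[
\mathcal E(x)=x^\top Qx-\min_{e^\top w=1}w^\top Qw .
\]

\begin{theorem}\label{thm:cov}
There are a universal constant $C$ and seminorms $\psi_W$, depending only on the observed matrix $W$, with the following property. Let $Q_{ii}\le1$ for all $i$, let $X\subset\{e^\top x=1,\ \|x\|_1\le\delta\}$, and let $\hat x$ minimize $\frac12x^\top\hat Qx+\psi_W(x)$ over $X$. Then for every $K$ and every $z\in X$ with $\|z\|_0\le K$,
\[
\E\,\mathcal E(\hat x)\le C\Big(\mathcal E(z)+\frac{\Gamma_K+\delta^2\log n}{T}\Big).
\]
\end{theorem}

Thus a sparse minimum-variance portfolio is learned at the rate $1/T$, with no lower bound on the eigenvalues of $Q$ and with $n>T$ allowed.

\subsection{Characteristics of the Norm}

Let $g$ be a standard Gaussian vector in a Euclidean space $V$. For a closed set $C\subset V$ put
\[
D(C)=\E\,\dist(g,C)^2,\qquad D(\emptyset)=\infty .
\]
A convex penalty protects a portfolio against noise when $D$ is small for its subdifferential at that portfolio. The difficulty is that the subdifferentials of one convex function have disjoint interiors, so protecting one portfolio takes room from the others. The following theorem shows that there is always enough room.

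\begin{theorem}\label{thm:geo}
Let $V_1,\dots,V_J$ be subspaces of $V$, one of them equal to $V$. Let $d_j\ge\max(1,\dim V_j)$, and let $\pi_j\in(0,1)$ satisfy $\sum_j\pi_j\le1$. There is a norm $\cN$ on $V$ such that
\[
\sqrt{D(\partial\cN(z))}\le\sqrt{2d_j+2}+\sqrt{2\log(1/\pi_j)}\qquad\text{for all $j$ and all $z\in V_j$.}
\]
\end{theorem}

The angles between the subspaces play no role. This is why Theorems \ref{thm:main} and \ref{thm:cov} need no condition on the correlations.

\subsection{Convex Counterparts of General Strategies}

Sparsity is one belief about where good portfolios lie. Any other belief can also be expressed by a convex penalty. Below, $\KL$ denotes relative entropy.

\begin{theorem}\label{thm:prior}
For all $Q$ and $\sigma$ and every probability measure $\pi$ on $X$, there is a closed convex $\psi$ such that, for every $c$ and every probability measure $\rho$ on $X$, the solution of \eqref{model} satisfies
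\[
\E f_c(\hat x)\le\int f_c\,d\rho+\sigma^2\KL(\rho\,\|\,\pi).
\]
\end{theorem}

The classical bound for exponential weighting \cite{LB,DT} has $2\sigma^2$ in place of $\sigma^2$.

Now let $X$ lie in the budget hyperplane. A \emph{strategy} is a sequence of portfolios $z_0,\dots,z_T\in X$, where $z_t$ is a measurable function of $r_1,\dots,r_t$ and of an independent random seed. We require only that it use relative returns: adding one constant to the returns of all stocks in all periods leaves every $z_t$ unchanged. This covers CCPS and the $\ell_2$--$\ell_p$ model, with the true or the sample covariance matrix. Define the loss
\[
L(x)=f_c(x)-\min_{e^\top w=1}f_c(w).
\]

\begin{theorem}\label{thm:any}
\begin{description}
\item{\rm(i)} For all $Q$, $\phi$, $T$ and every strategy, there is a closed convex $\psi$ such that, for every mean vector $m$, the solution of \eqref{model} satisfies
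\[
\E L(\hat x)\le\E L(z_T)+\frac1T\sum_{t=0}^{T-1}\E L(z_t).
\]
\item{\rm(ii)} For every $T\ge4$ there are a market, a finite set of means and a strategy with $\E L(z_t)\le C/(t+1)$ for all $t$ and all these means, where $C$ is universal, such that every closed convex $\psi$ has $\E L(\hat x)\ge\lfloor\log_4T\rfloor/(21T)$ for one of the means.
\end{description}
\end{theorem}

Suppose that a strategy has loss at most $b(t+1)^{-\alpha}$ on some set of means, with $0<\alpha<1$. By (i), a convex penalty has loss at most $\frac{2-\alpha}{1-\alpha}\,bT^{-\alpha}$ on the same set. At $\alpha=1$ a factor $\log T$ appears, and (ii) shows that it is necessary in general. Theorem \ref{thm:main} removes this factor for sparsity. Note that $L$ is measured against the shorting-allowed optimum, so (i) is informative when that optimum is in or near $X$.

\subsection{The Financial Interpretation of the Penalty}

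Suppose that finitely many candidate portfolios enter a backtest in which the estimated returns are pure noise $\xi$. Candidate $z$ pays a fee $h(z)$ and wins if it has the largest score $\xi^\top z-h(z)$. Without fees, the most exposed candidates win nearly always and a moderate candidate may never win. Our penalty is the convex envelope of fees that give each candidate its due chance. The errors on which $z$ wins are then exactly the subgradients of the penalty at $z$. Because this set has substantial probability, a typical error lies close to it, and so noise cannot make the optimizer do much worse than $z$.

An $\ell_1$ penalty is a fee proportional to leverage. It is calibrated in this sense for single positions in independent stocks of equal variance. In a general market, the fee must depend on the combination of stocks held.

\subsubsection{A Toy Example}

Take cash and $n$ independent stocks, so that $Q=I$ and $X=\{x\ge0:e^\top x\le1\}$. The candidates are cash and the $n$ single stocks. They win equally often if each stock pays the fee $\sigma q$, where $\Phi(q)^n=1/(n+1)$ and $\Phi$ is the normal distribution function. Suppose $c=0$, so that cash is optimal. As long as the budget does not bind, $\hat x_i=(\xi_i-\sigma q)_+$. Table \ref{tab:toy} evaluates the resulting loss.

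\begin{table}[h]
\centering
\caption{Expected loss in units of $\sigma^2$, as $\sigma\to0$}\label{tab:toy}
\medskip
\begin{tabular}{rcccc}
\hline
$n$ & Fee $q$ & Without fee & With fee & Bound $\log(n+1)$\\ \hline
9 & 0.75 & 2.25 & 0.57 & 2.30\\
99 & 1.69 & 24.75 & 0.68 & 4.61\\
999 & 2.46 & 249.75 & 0.68 & 6.91\\ \hline
\end{tabular}
\end{table}

\section{Discussions and Conclusions}

\subsection{Sparse Regression and Compressed Sensing}

Let $A$ be any design matrix with $n$ columns, and let $y=\theta+\sigma g$ with $\theta$ arbitrary. Lemmas \ref{lem:basic} and \ref{lem:design} below give a norm $\cN$ on the range of $A$ such that any minimizer $\hat x$ of $\frac12|y-Ax|^2+\sigma\cN(Ax)$ satisfies
\[
\E|A\hat x-\theta|^2\le\min_{1\le K\le n}\ \min_{\|z\|_0\le K}\big\{|Az-\theta|^2+2\sigma^2\Gamma_K\big\}.
\]
Hence the lower bound of \cite{ZWJ} does not extend to general convex penalties. Moreover, the sharp risk $2\sigma^2K\log(n/K)$, which SLOPE attains for orthogonal and Gaussian designs \cite{SC}, is attainable by a convex penalty for every design.

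The same norm works for noiseless recovery in an arbitrarily coherent dictionary $A$. If $\|z\|_0\le K$, the descent cone of $\cN$ at the signal $Az$ has Gaussian width at most $\sqrt{2\Gamma_K}$. By \cite[Proposition 3.6 and Corollary 3.3]{CRPW}, minimizing $\cN$ recovers that signal with probability at least $1-\exp(-u)$ from $1+2(\sqrt{\Gamma_K}+\sqrt u)^2$ or more Gaussian measurements.

\subsection{Conclusions}

Our results give a precise form to the conclusion of \cite{Chen}. The worst-case protection offered by a cardinality constraint can be obtained in every market from a norm, without requiring the chosen portfolio to be sparse. Sparsity enters indirectly, as the belief that calibrates the norm. The norm must be fitted to the market, and in general it is not leverage.

Two limits remain. First, the norm is not explicit, and the finite construction in Appendix II takes time exponential in $K$. A short formula is therefore a real practical advantage of the $\ell_p$ penalty. Second, the result for unknown covariance uses a leverage cap and has a leading constant larger than one. It would be useful to know which markets, factor models in particular, admit an efficiently computable norm with the guarantee of Theorem \ref{thm:main}.

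\section{Appendix}

\subsection{Appendix I: Proofs of the Propositions}

Let $\gamma$ be the law of $g$. Besides Gaussian concentration for Lipschitz functions, we use the following results.
\begin{description}
\item{\rm(a)} \emph{Talagrand's inequality} \cite{Tal}. Every probability measure $\nu$ on $V$ admits a coupling of $v\sim\nu$ with $g$ such that $\E|g-v|^2\le2\KL(\nu\|\gamma)$.
\item{\rm(b)} \emph{The Brenier--McCann theorem} \cite{McC}. Every probability measure on $V$ is the law of $\nabla H(g)$ for some convex $H:V\to\R$.
\item{\rm(c)} \emph{The Knaster--Kuratowski--Mazurkiewicz lemma.} Let $G_z$, $z\in\Theta$, be closed subsets of the simplex of probability vectors on a finite set $\Theta$. If every $s$ in the simplex belongs to some $G_z$ with $s_z>0$, then the sets $G_z$ have a common point.
\item{\rm(d)} \emph{A bound for Gaussian designs} \cite[Theorem 1]{RWY10}. If $Q_{ii}\le1$ for all $i$, then with probability at least $1-C_1\exp(-C_2T)$, for universal $C_1,C_2>0$,
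\[
|Rd|/\sqrt T\ge\tfrac14\|d\|_Q-9\sqrt{\log n/T}\,\|d\|_1\qquad\text{for all }d\in\R^n .
\]
\end{description}

The first lemma is a standard estimate; compare \cite{OH}.

\begin{lemma}\label{lem:basic}
Let $A$ be a matrix with range $V$, let $P$ be the orthogonal projection onto $V$, and let $\Psi$ be a proper convex function on $V$. Let $y=\theta+\zeta$, and let $\hat x$ minimize $\frac12|y-Ax|^2+\Psi(Ax)$ over $X$. For all $z\in X$ and $v\in\partial\Psi(Az)$,
\[
|A\hat x-\theta|^2\le|Az-\theta|^2+|P\zeta-v|^2 .
\]
\end{lemma}
\pf{Proof:} Put $d=A(\hat x-z)$. The objective is $1$-strongly convex as a function of $Ax$, so
\[
\tfrac12|y-A\hat x|^2+\Psi(A\hat x)+\tfrac12|d|^2\le\tfrac12|y-Az|^2+\Psi(Az).
\]
Also $\Psi(A\hat x)\ge\Psi(Az)+v^\top d$. Expanding the squares gives
\[
|A\hat x-\theta|^2-|Az-\theta|^2\le2(P\zeta-v)^\top d-|d|^2\le|P\zeta-v|^2 .
\]
\bull

Model \eqref{model} is the case
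\begin{equation}\label{white}
A=Q^{1/2},\qquad\theta=A^{-1}c,\qquad y=A^{-1}\hat c=\theta+\sigma g,\qquad\psi(x)=\Psi(Ax),
\end{equation}
because $f_c(x)=\frac12|Ax-\theta|^2-\frac12|\theta|^2$.

\begin{lemma}\label{lem:D}
Let $C,C_1,C_2,\dots$ be closed subsets of $V$.
\begin{description}
\item{\rm(i)} $D(C)\le2\log(1/\gamma(C))$.
\item{\rm(ii)} If $C$ is convex and $0\le s\le1$, then $\E\dist(sg,C)^2\le D(C)$.
\item{\rm(iii)} If $C$ contains the limit of every convergent subsequence of points $v_k\in C_k$, then $D(C)\le\liminf D(C_k)$.
\end{description}
\end{lemma}
\pf{Proof:} For (i), we may assume $\gamma(C)>0$ and apply (a) to $\gamma$ conditioned on $C$. For (ii), write $g=sg'+\sqrt{1-s^2}\,g''$ with independent copies $g',g''$, and apply Jensen's inequality in $g''$ to the convex function $\dist(\cdot,C)^2$. For (iii), taking nearest points gives $\dist(g,C)\le\liminf\dist(g,C_k)$ for every $g$, and Fatou's lemma applies.\bull

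\pf{Proof of Theorem \ref{thm:geo}.} Put
\[
t_j=\Big(\sqrt{d_j+2}+\sqrt{2\log(1/\pi_j)}\Big)^2,\qquad B_j=d_j+t_j .
\]
For $z\in V$, choose an index $j(z)$ minimizing $B_j$ subject to $z\in V_j$, and let $b(z)=B_{j(z)}$. Then $b(tz)=b(z)$ for all $t\neq0$. For a real function $h$ on a set $\Theta\subset V$, the \emph{cell} of $z\in\Theta$ is the closed convex set
\[
\partial_\Theta h(z)=\{v\in V:\ v^\top z-h(z)\ge v^\top w-h(w)\ \text{ for all }w\in\Theta\}.
\]
For $\Theta=V$ this is the subdifferential. Call $h$ \emph{fair on} $\Theta$ if $D(\partial_\Theta h(z))\le b(z)$ for all $z\in\Theta$. Fairness passes to subsets of $\Theta$, since the cells can only grow.

\medskip\noindent\emph{Step 1: if $\Theta$ is finite and nonempty, then for every $h$ some $z\in\Theta$ has $D(\partial_\Theta h(z))\le b(z)$.}

Let $U_j$ be the union of the cells of those $z\in\Theta$ with $j(z)=j$. The sets $U_j$ cover $V$, so $\gamma(U_j)\ge\pi_j$ for some $j$. Fix this $j$ and let $d=\dim V_j$. For $u\in V_j$ consider the slice
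\[
Y_u=\{w\in V_j^\perp:\ u+w\in U_j\},
\]
and let $a(u)$ be its standard Gaussian measure in $V_j^\perp$.

Let $z(u)$ maximize $u^\top z-h(z)$ among the $z\in\Theta$ with $j(z)=j$. These points lie in $V_j$, so their scores at $u+w$ do not depend on $w\in V_j^\perp$. Whenever one of them has the largest score in $\Theta$, so does $z(u)$. Thus the whole set $u+Y_u$ lies in the single cell of $z(u)$. Splitting $g$ along $V_j$ and $V_j^\perp$, and using Lemma \ref{lem:D}(i) in $V_j^\perp$, we obtain
\[
D(\partial_\Theta h(z(u)))\le d+|u|^2+2\log(1/a(u)).
\]
Suppose the right side exceeded $B_j$ for every $u$. Then $a(u)<\exp((|u|^2-t_j)/2)$ for every $u$, and also $a(u)\le1$. Since $\Pr(\chi_2^2>s)=\min\{1,\exp(-s/2)\}$ for all real $s$, integration over $u$ would give
\[
\gamma(U_j)<\E\min\big\{1,\exp((\chi^2_d-t_j)/2)\big\}=\Pr(\chi^2_{d+2}>t_j)\le\pi_j .
\]
The first inequality is strict because $|u|^2\le t_j$ has positive probability. The last is Gaussian concentration. This contradicts the choice of $j$, so some $z(u)$ has the required property.

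\medskip\noindent\emph{Step 2: every finite nonempty $\Theta$ has a fair function.}

For a probability vector $s$ on $\Theta$ put
\[
C_z(s)=\{v:\ s_z\exp(v^\top z)\ge s_w\exp(v^\top w)\ \text{ for all }w\in\Theta\},
\]
and let $G_z=\{s:D(C_z(s))\le b(z)\}$. The inequalities defining $C_z(s)$ are preserved under limits in $(s,v)$, so $G_z$ is closed by Lemma \ref{lem:D}(iii). If $s_z=0$, then $C_z(s)$ is empty. If $s_z>0$, it is the cell of $z$ for the function $w\mapsto-\log s_w$ on the support of $s$. Step 1, applied to that support, verifies the hypothesis of (c). Hence some $s$ belongs to every $G_z$. All its entries are positive, and $h(z)=-\log s_z$ is fair on $\Theta$.

\medskip\noindent\emph{Step 3: some function is fair on $V$.}

Let $M^2=\max_jB_j$. By Lemma \ref{lem:D}(ii) with $s=0$, every cell of a fair function contains a vector of length at most $M$. Fair functions are therefore $M$-Lipschitz. Consider the space of all functions $h$ on $V$ with $|h(z)|\le M|z|$, which is compact in the product topology. For finite $\Theta\ni0$, those that are fair on $\Theta$ form a closed set, by Lemma \ref{lem:D}(iii). This set is nonempty: take the function from Step 2, subtract its value at $0$, and extend it by zero. These closed sets have the finite intersection property, so one function $h$ is fair on every finite set.

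Fix $z\in V$. The set $\partial h(z)$ is an intersection of closed sets indexed by $w\in V$, and by the Lindel\"of property countably many indices $w_1,w_2,\dots$ suffice. The cells of $z$ in $\{z,w_1,\dots,w_k\}$ decrease to $\partial h(z)$. Lemma \ref{lem:D}(iii) gives $D(\partial h(z))\le b(z)$, so $h$ is fair on $V$. In particular it has a subgradient everywhere, and hence it is convex.

\medskip\noindent\emph{Step 4: passage to a norm.}

The functions $h_k(x)=h(kx)/k$ are fair, since $\partial h_k(z)=\partial h(kz)$. As $h$ is convex and Lipschitz with $h(0)=0$, they increase to a finite sublinear function $h_\infty$. Limits of subgradients of $h_k$ at $z$ are subgradients of $h_\infty$ at $z$, so $h_\infty$ is fair by Lemma \ref{lem:D}(iii).

The seminorm $\cN_0(x)=\frac12(h_\infty(x)+h_\infty(-x))$ has $\partial\cN_0(z)\supset\frac12\partial h_\infty(z)-\frac12\partial h_\infty(-z)$. By convexity of $|\cdot|^2$ and symmetry of $g$,
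\[
D(\partial\cN_0(z))\le\tfrac12D(\partial h_\infty(z))+\tfrac12D(\partial h_\infty(-z))\le b(z).
\]
Finally, $\cN=\cN_0+\eta|\cdot|$ is a norm with $\sqrt{D(\partial\cN(z))}\le\sqrt{b(z)}+\eta$. Since $\sqrt{B_j}<\sqrt{2d_j+2}+\sqrt{2\log(1/\pi_j)}$ for each of the finitely many $j$, any small enough $\eta>0$ proves the theorem.\bull

\begin{lemma}\label{lem:design}
For every matrix $A$ with $n$ columns there is a norm $\cN$ on its range such that $D(\partial\cN(Az))\le2\Gamma_K$ whenever $1\le K\le n$ and $\|z\|_0\le K$.
\end{lemma}
\pf{Proof:} For each set $S$ of $K\ge1$ columns, let $V_S$ be their span, $d_S=K$ and $\pi_S=2^{-K}\binom nK^{-1}$. The weights sum to less than one. Moreover $2d_S+2\le4K$ and $\log(1/\pi_S)\le K\log(2en/K)$. Apply Theorem \ref{thm:geo}.\bull

\pf{Proof of Theorem \ref{thm:main}.} Use \eqref{white}, take $\cN$ from Lemma \ref{lem:design}, and set $\|x\|_\star=\cN(Ax)$. We may assume that $F_K(c)$ is finite, in which case some $z$ attains it. Lemma \ref{lem:basic} with $\Psi=\sigma\cN$ gives
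\[
f_c(\hat x)\le F_K(c)+\tfrac12\sigma^2\dist(g,\partial\cN(Az))^2 .
\]
Taking expectations proves (i). The distance is a $1$-Lipschitz function of $g$ with mean at most $\sqrt{2\Gamma_K}$. It therefore exceeds $\sqrt{2\Gamma_K}+\sqrt{2u}$ with probability at most $\exp(-u)$, which proves (ii).\bull

\pf{Proof of Corollary \ref{cor:lp}.} We use Maurey's sampling argument. Fix $z\in\Delta$ and let $\beta=\|z\|_p^p\ge1$. The entries of $z$ not exceeding $\tau$ have total weight $\omega\le\beta\tau^{1-p}$. If $\omega>0$, replace them by $k=\lceil\omega/\tau\rceil$ independent draws, with probabilities proportional to these entries and weight $\omega/k$ per draw. The resulting $z'\in\Delta$ has mean $z$, so
\[
\E f_c(z')-f_c(z)=\tfrac12\E\|z'-z\|_Q^2\le\tfrac12\omega\tau\le\tfrac12\beta\tau^{2-p}.
\]
Its support has size at most $1+\sum_i\min(1,z_i/\tau)\le2\beta\tau^{-p}$. Apply Theorem \ref{thm:main}(i) to the best realization of $z'$, and use $\Gamma_K\le4K\log(2en)$. The total remainder is at most $(8+\frac12)\beta\tau^{2-p}$.\bull

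\pf{Proof of Theorem \ref{thm:lp}.} Let $\varepsilon^2=\sigma^{2-p}$ and $Q={\rm Diag}(\varepsilon^2,\varepsilon^2,1,\dots,1)$. For $s\in\{2/3,3/4\}$ put $x^*=(s,1-s,0,\dots,0)$ and $c=Qx^*$. Then $f_c(x)-F_2(c)=\frac12\|x-x^*\|_Q^2$.

If the theorem fails, there is a sequence $\sigma\to0$, with parameters $\lambda,\mu$, along which the expected loss is $o(\varepsilon^2)$ for both values of $s$. Then $(\hat x_1,\hat x_2)\to(s,1-s)$ in probability. When both entries are positive and distinct, stationarity under a transfer between them reads
\[
\varepsilon^2(\hat x_1-s)-\varepsilon^2(\hat x_2-1+s)-\xi_1+\xi_2+\big(2\mu-\lambda\kappa(\hat x_1,\hat x_2)\big)(\hat x_1-\hat x_2)=0,
\]
where $\kappa(a,b)$ is the average of $p(1-p)t^{p-2}$ over the interval between $a$ and $b$. The errors $\xi_1,\xi_2$ have standard deviation $\sigma\varepsilon=o(\varepsilon^2)$. Evaluating at outcomes where these errors are $o(\varepsilon^2)$ and $(\hat x_1,\hat x_2)$ converges, we get
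\[
2\mu-\lambda\big(\kappa(s,1-s)+o(1)\big)=o(\varepsilon^2)\qquad\text{for both values of }s .
\]
By strict convexity of $t^{p-2}$, the two values of $\kappa(s,1-s)$ differ. Hence $\lambda=o(\varepsilon^2)$ and $\mu=o(\varepsilon^2)$.

The event $\{\hat x_1\ge\frac12,\ |\xi_1|\le\sigma\}$ has probability $1-o(1)$. On this event, suppose that some $i\ge3$ has $\xi_i\ge4\sigma$ and $\hat x_i<\sigma$. Moving weight $\sigma$ from stock $1$ to stock $i$ is feasible and changes the objective of \eqref{model} by at most
\[
(\tfrac32-4)\sigma^2+(\sigma^2+2\varepsilon^2\sigma)+(\lambda\sigma^p+3\mu\sigma^2)=(-\tfrac32+o(1))\sigma^2 .
\]
The three terms come from stock $i$, stock $1$ and the penalty. This contradicts optimality. Therefore $\Pr(\hat x_i\ge\sigma)\ge1-\Phi(4)-o(1)$ uniformly in $i\ge3$. Since $(n-2)\sigma^2\ge\varepsilon^2$, the expected loss is at least $\frac12(1-\Phi(4)-o(1))\varepsilon^2$, a contradiction.\bull

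\pf{Proof of Theorem \ref{thm:cov}.} Let $\cN_W$ be a seminorm on the range of $W$ satisfying the bounds of Lemma \ref{lem:design}, and put $\psi_W(x)=\cN_W(Wx)/T$. The choice can be made measurable in $W$. Indeed, extend these seminorms to $\R^T$ by orthogonal projection. They are uniformly Lipschitz, and Fatou's lemma shows that they form nonempty compact sets with closed graph over the matrices of any fixed rank. The Kuratowski--Ryll-Nardzewski selection theorem then applies.

Let $x^\circ$ minimize $x^\top Qx$ subject to $e^\top x=1$, and let $s^2\le Q_{11}\le1$ be its variance. Then $Qx^\circ=s^2e$, so $\mathcal E(x)=\|x-x^\circ\|_Q^2$ on the budget hyperplane. The same identity shows that the return of $x^\circ$ is uncorrelated with all differences of stock returns. Hence $\zeta=-Rx^\circ\sim N(0,s^2I)$ is independent of $W$. For $e^\top x=1$ we have $Rx=Wx-(Wx^\circ+\zeta)$.

Conditionally on $W$, apply Lemma \ref{lem:basic} with $A=W$ and $\theta=Wx^\circ$, followed by Lemma \ref{lem:D}(ii). Averaging over $W$ gives
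\[
\E|W(\hat x-x^\circ)|^2\le\E|W(z-x^\circ)|^2+2\Gamma_K=T\mathcal E(z)+2\Gamma_K .
\]
The vector $d=\hat x-z$ has $Rd=Wd$, so $\E|Rd|^2/T\le4\mathcal E(z)+4\Gamma_K/T$. Also $\|d\|_Q\le\|d\|_1\le2\delta$ always. Using (d) on its event and this last bound on the complement, we find
\[
\E\|d\|_Q^2\le\frac{32}{T}\E|Rd|^2+2\cdot72^2\,\frac{\delta^2\log n}{T}+4C_1\delta^2\exp(-C_2T).
\]
The theorem follows from $\mathcal E(\hat x)\le2\mathcal E(z)+2\|d\|_Q^2$.\bull

\pf{Proof of Theorem \ref{thm:prior}.} Use \eqref{white}. By (b) there is a convex $H$ such that $z(g)=A^{-1}\nabla H(g)$ has law $\pi$. Let $\Psi=\sigma H^*$, where $H^*$ is the convex conjugate. For almost every $v$ we have $z(v)\in X$ and $\sigma v\in\partial\Psi(Az(v))$.

We may assume that $\KL(\rho\|\pi)$ is finite. Let $\nu$ have density $\frac{d\rho}{d\pi}(z(v))$ with respect to $\gamma$. Under $\nu$ the portfolio $z(v)$ has law $\rho$, and $\KL(\nu\|\gamma)=\KL(\rho\|\pi)$. Couple $v\sim\nu$ with $g$ as in (a). Lemma \ref{lem:basic} holds outcome by outcome, so
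\[
f_c(\hat x)\le f_c(z(v))+\tfrac12\sigma^2|g-v|^2\qquad\text{almost surely.}
\]
Taking expectations finishes the proof.\bull

\pf{Proof of The orem \ref{thm:any}.} (i) Define a reference law $P_0$ in which the seed keeps its distribution and, given the seed and the past, $r_{t+1}\sim N(Qz_t/\phi,\,Q)$. In this fictitious market the strategy's current portfolio is always optimal for the next period. Let $\pi$ be the law of $z_T$ under $P_0$, and take $\psi$ from Theorem \ref{thm:prior}. Neither depends on $m$.

Fix $m$, and let $x^*$ minimize $f_c$ on the budget hyperplane. Then $Qx^*-\phi m$ is a multiple of $e$. Adding a multiple of $e$ to $m$ changes neither $L$ nor the laws of $z_t$ and $\hat x$, so we may assume $\phi m=Qx^*$. Let $P_m$ be the true law of the seed and the returns, and let $\rho$ be the law of $z_T$ under $P_m$. Since $L(x)=\frac12\|x-x^*\|_Q^2$, data processing and the chain rule give
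\[
\KL(\rho\|\pi)\le\KL(P_m\|P_0)=\sum_{t=0}^{T-1}\frac{\E\|x^*-z_t\|_Q^2}{2\phi^2}=\frac1{\phi^2}\sum_{t=0}^{T-1}\E L(z_t).
\]
Now apply Theorem \ref{thm:prior} with $\sigma^2=\phi^2/T$.

(ii) Let $k=\lfloor\log_4T\rfloor$, $n=k+1$, $Q=I$ and $\phi=1$, and let $X$ be the budget hyperplane. Take an orthonormal basis $w_1,\dots,w_k$ of $e^\perp$ and the $2^k$ means
\[
m=e/n+\sum_{j=1}^k\pm2^{-j}w_j .
\]
Then $L(x)=\frac12|x-m|^2$. Let $z_0=e/n$. For $t\ge1$, let $z_t$ have the same form as $m$, with $j$th sign equal to that of $w_j^\top(r_1+\dots+r_t)$. This sign is wrong with probability at most $\frac12\exp(-t4^{-j}/2)$. Hence
\[
\E L(z_t)\le\sum_{j\ge1}4^{-j}\exp(-t4^{-j}/2)\le C/(t+1).
\]

For closed convex $\psi$, the solution $\hat x$ is a proximal map of $\hat c$ and is therefore $1$-Lipschitz. Draw the signs uniformly and fix $j$. Condition on the other signs and on the components of $\hat c$ orthogonal to $w_j$. Then $w_j^\top\hat x$ is a $1$-Lipschitz function $u$ of $w_j^\top\hat c$. Put $a=2^{-j}\ge\sigma$. For $0\le t\le1$ we have $u(a-\sigma t)-u(-a+\sigma t)\le2a-2\sigma t$, and so
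\[
\tfrac12\big(u(a-\sigma t)-a\big)^2+\tfrac12\big(u(-a+\sigma t)+a\big)^2\ge\sigma^2t^2 .
\]
The mean squared error along $w_j$ is thus at least $\sigma^2\int_0^1t^2\,d\Phi(t)>0.099\,\sigma^2$. Summing over $j$, the loss averaged over the means is at least $k/(21T)$.\bull

\subsection{Appendix II: Computing the Penalty by Linear Programming}

Let $z_1,\dots,z_J\in X$ be distinct candidate portfolios. Draw independent scenarios $v_1,\dots,v_M\sim N(0,\sigma^2Q)$, independently of the data. Compute fees $h\in\R^J$ by solving
\begin{equation}\label{fees}
\min_h\ \frac1M\sum_{k=1}^M\max_j\big(v_k^\top z_j-h_j\big)+\frac1J\sum_{j=1}^Jh_j .
\end{equation}
This linear program is the dual of a transportation problem, as in \cite{AHA}. Define
\[
\psi(x)=\min\Big\{\sum_jw_jh_j:\ \sum_jw_jz_j=x,\ \sum_jw_j=1,\ w\ge0\Big\}.
\]
With this penalty, \eqref{model} is a convex quadratic program in $w$.

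\begin{theorem}
There is a universal $C$ such that the following holds for $0<\alpha<1$ and $M\ge CJ^2(J+\log(1/\alpha))$. With probability at least $1-\alpha$ over the scenarios, the penalty satisfies, for every $c$,
\[
\E f_c(\hat x)\le\min_jf_c(z_j)+\sigma^2\log(2J).
\]
\end{theorem}
\pf{Proof:} Let $C_j$ be the set of $v$ at which $j$ maximizes $v^\top z_j-h_j$. Lowering $h_j$ cannot improve \eqref{fees}, so at least a fraction $1/J$ of the scenarios lies in $C_j$.

As $h$ varies, $C_j$ is an intersection of fewer than $J$ halfspaces with fixed normals. Such sets have VC dimension at most $J$, because each point of a shattered set must be the unique maximizer, within that set, of one of the normals. For a class of VC dimension at most $J$, the expected maximal difference between empirical and true probabilities is $O(\sqrt{J/M})$ \cite[Theorem 8.3.23]{Ver}. By the bounded differences inequality and a union bound over $j$, with probability at least $1-\alpha$ every $C_j$ has $N(0,\sigma^2Q)$ measure at least $1/(2J)$.

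For $v\in C_j$ and $x=\sum_lw_lz_l$, we have $\sum_lw_lh_l\ge h_j+v^\top(x-z_j)$. Hence $\psi(z_j)=h_j$ and $C_j\subset\partial\psi(z_j)$. After the change of variables \eqref{white}, Lemmas \ref{lem:basic} and \ref{lem:D}(i) give the claim.\bull

For example, let $X=\Delta$ and $Q_{ii}\le1$, and take as candidates all portfolios of at most $K$ stocks with weights in multiples of $1/k$, where $k=\lceil\sigma^{-2}\rceil$. Then $J\le(n(k+1))^K$. Sampling $k$ times from a best $K$-stock portfolio shows that $\min_jf_c(z_j)\le F_K(c)+\sigma^2/2$. For fixed $K$, a linear program and a quadratic program of size polynomial in $n$ and $k$ therefore give
\[
\E f_c(\hat x)\le F_K(c)+\sigma^2\big(K\log(n(k+1))+2\big).
\]

\end{document}
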